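# Learning Rational Tree Distributions at a Nearly Optimal Rate with No Extra States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, from $N$ independent trees, of a distribution computed by a weighted tree automaton with $d$ states. The spectral algorithm of Bailly, Habrard and Denis has a pointwise error bound that grows exponentially with the length of the tree and depends on the singular values of the target. We give a polynomial-time algorithm that returns at most $d$ states and has error $\tilde O(1/\sqrt N+\sqrt d/N)$ in the Euclidean norm over all trees. The hidden factor is an absolute constant times a power of $\log(Nn/\delta)$, where $n$ is the length of the largest observed tree and $\delta$ is the failure probability. No assumption is made on singular values, spanning contexts or mean tree size, and $d$ need not be known. For $N\ge d$, the rate is minimax optimal up to this factor.

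## 1 Introduction

A basic task in probabilistic grammatical inference is to turn a sample of trees into a small model of the distribution $p$ that produced it. We consider rational distributions, which are those computed by weighted tree automata with real weights. The least number of states of such an automaton is the rank $d$ of $p$.

Bailly, Habrard and Denis [1] build an automaton with $d$ states from a principal component analysis of the empirical residuals. They assume that the contexts of length at most $n_0$ span the residual space. Their Theorem 4 bounds the error on a tree of length $k$, with probability $1-\delta$, by
$$C\,k\,d^{2k}\sqrt{n_0\log(1/\delta)/N},$$
where $C$ depends on the singular values of the target and on the gaps between them.

For hidden Markov models [2] and latent-variable grammars [3], bounds are known in the stronger $\ell_1$ norm on inputs of a given length. They are polynomial in that length and in the inverse of a smallest singular value. Dimension-free concentration bounds [4] control the empirical Hankel matrix, but do not remove this singular value from the analysis. The truncation bound for tree automata in [5] is again exponential in the size of the tree.

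Without singular-value assumptions, the closest results concern tensors of a fixed shape. Hierarchical SVD loses the square root of the order of the tensor [6]. Cedillo Vayson de Pradenne and Cotler [7] recently removed this dependence. With bond dimension $D'$, they come within a factor $\sqrt{(D'+1)/(D'+1-D)}$ of the best matrix product state of bond dimension $D$. A constant factor thus requires a larger model, and keeping the size of the target costs $\sqrt{D+1}$. Their nearly optimal method at the exact size takes time exponential in $D$.

In this paper, we keep the size of the target and lose only logarithmic factors. In polynomial time, we compute a series $r_S$ with at most $d$ states such that, with probability $1-\delta$,
$$\sup_t|r_S(t)-p(t)|\le\|r_S-p\|_2\le C\log^{10}\Big(\frac{2Nn}{\delta}\Big)\Big(\frac1{\sqrt N}+\frac{\sqrt d}{N}\Big),$$
where $C$ is absolute. The empirical distribution has error of order $N^{-1/2}$, but may need of order $Nn$ states. An exhaustive search over automata with $d$ states has the same error, but is not efficient. To our knowledge, no earlier method combines this accuracy, this size and polynomial time, even on strings.

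The algorithm starts from an automaton that stores the sample, and uses fresh examples to detect superfluous states. Removing them directly could incur the same error at every node of a long branch. We therefore damp them slightly, and remove the states on which the damping accumulates.

Several ingredients come from earlier work. Shrinking a model and comparing it with a low-rank one is used in [8] and [7]. The Gram matrix iteration is adapted from [5]. The quadratic form in Lemma 7 is modelled on the one used for balanced truncation, see [9]. Extrapolation at Chebyshev nodes is classical, see [10] for a recent use. Our marking of nodes is a variant of the heavy-path argument [11].

Section 2 fixes the notation and Section 3 describes the algorithm. The bounds are proved in Section 4. Section 5 gives an example on which plain spectral truncation loses a factor $\sqrt d$.

## 2 Preliminaries

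### 2.1 Trees and Contexts

As in [1], the finite alphabet $F$ consists of a set $F_0$ of constants and one binary symbol $f$. The set of trees is $T_F$. We write trees as words in prefix notation, so that $f(a,f(b,a))$ becomes $fafba$. The length $|t|$ is the number of symbols.

A *prefix* is an initial segment of a tree. It is *open* if it is not itself a tree. The empty prefix is $\varnothing$. For each prefix $u$, there is an integer $h(u)\ge0$ such that the trees beginning with $u$ are exactly the words $us_1\cdots s_{h(u)}$ with $s_i\in T_F$.

A *context* is a word $c=u\,{*}\,s_2\cdots s_{h(u)}$, where $u$ is open and $*$ is a hole. We call $u$ its *left part*, and write $c[s]$ for the tree obtained by filling the hole with $s$. The left part of a node is the word that precedes it.

### 2.2 Tree Series

Let $\ell_2$ be the space of square-summable series $x:T_F\to\mathbb R$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

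The *residual* of $x$ by $c$ is $\dot cx:s\mapsto x(c[s])$. The residuals are the rows of the *observation matrix*, and the dimension of their span is the *rank* of $x$. We also put
$$(x/u)(s_1,\dots,s_{h(u)})=x(us_1\cdots s_{h(u)}).$$

A *linear representation* $(A,\tau)$ with $D$ states consists of a vector $\tau\in\mathbb R^D$ and a family $A=(\underline\sigma)_{\sigma\in F}$, with $\underline a\in\mathbb R^{D\times1}$ for $a\in F_0$ and $\underline f\in\mathbb R^{D\times D^2}$. One sets $\underline{f(s,t)}=\underline f(\underline s\otimes\underline t)$. The series computed is $r(t)=\tau^\top\underline t$. The rank of a series is the least number of states of such a representation [1, 5]. For a $D\times D$ matrix $P$, we write $PA=(P\underline\sigma)_\sigma$.

**Definition 1.** A representation is *contractive* if $\sum_{\sigma\in F}\underline\sigma\,\underline\sigma^\top\preceq I$.

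In that case, induction on the height gives $\sum_t\underline t\,\underline t^\top\preceq I$. The map $\Phi x=\sum_tx(t)\underline t$ from $\ell_2$ to $\mathbb R^D$ therefore has norm at most 1. Since $r=\Phi^\top\tau$, we have $\|r\|\le\|\tau\|$.

**Definition 2.** For a contractive representation and $x\in\ell_2$, define $e(A,\tau;x)\ge0$ by
$$e(A,\tau;x)^2=\|\tau\|^2-2\langle r,x\rangle+\|x\|^2=\|r-x\|^2+\big(\|\tau\|^2-\|r\|^2\big).$$

This quantity is at least $\|r-x\|$ and is 1-Lipschitz in $x$. It can be computed when $x$ has finite support.

To a prefix $u$ we attach the space $\mathcal E_u=(\mathbb R^D)^{\otimes h(u)}$. For open $u$, matrices act on the leading tensor factors. Thus a $D\times D$ matrix acts on $\mathcal E_u$, and $\underline\sigma$ maps $\mathcal E_{u\sigma}$ to $\mathcal E_u$.

### 2.3 An Extrapolation Formula

**Lemma 1.** *For every integer $L\ge1$, there are $z_0,\dots,z_{2L}\in[(2L)^{-2},2]$ and reals $c_i$ with $\sum_i|c_i|\le4$ such that*
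$$\Big|1-\sum_i\frac{c_i}{1+z_ix}\Big|\le2^{-L}\qquad(0\le x\le1).$$

*Proof.* Let $k=2L$. Take for $z_i$ the extremal points of the Chebyshev polynomial of degree $k$, transported to $[k^{-2},1+k^{-2}]$. Let $c_i$ be the value at 0 of the $i$-th Lagrange basis polynomial. The signs of the $c_i$ alternate. Hence $\sum|c_i|$ is the value of the Chebyshev polynomial at $1+2k^{-2}$, namely
$$\cosh\big(2k\operatorname{arsinh}(1/k)\big)\le\cosh2<4.$$

We have $\sum c_i=1$ and $\sum c_iz_i^j=0$ for $1\le j\le k$. So the rational function $1-\sum c_i/(1+z_ix)$ vanishes to order $k+1$ at 0. It also tends to 1 at infinity. It therefore equals $\prod_i z_ix/(1+z_ix)$, which lies between $0$ and $(2/3)^{2L+1}$ on $[0,1]$. □

## 3 Principle of the Algorithm

The algorithm receives $d$, a number $\delta\in(0,1)$, and three independent samples $S_0,S_1,S_2$ of $N$ trees each. Let $p_0$ be the empirical distribution of $S_0$, and let $n$ be the largest length in $S_0$. Set
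$$L=\Big\lceil\log_2\frac{256Nn}{\delta}\Big\rceil,\qquad\zeta=\frac1{8Nn},\qquad\eta=\frac1{(56L)^2},\qquad B=6000L^3,$$
$$J=2B^2,\qquad M=\lfloor N/J\rfloor,\qquad\epsilon=8\sqrt{L/M},\qquad\beta=8\epsilon\sqrt{1+dL/N}.$$
Note that $2^{-L}\le\zeta$. If $M=0$, the algorithm returns the representation with no state. Otherwise it extracts $J$ disjoint blocks of $M$ trees from $S_2$.

The initial representation has one basis vector for each distinct subtree occurring in $S_0$. It sends such a subtree to its basis vector and every other tree to 0, and $\tau$ lists the values of $p_0$. It is contractive, has at most $Nn$ states, and satisfies $e(A,\tau;p_0)=0$.

### 3.1 Estimating the Noise

Let $\#(w)$ be the number of trees of $S_0$ that begin with $w$. Let $U$ be the set of open prefixes $u$ with $\#(u)\ge32L$. This set is prefix-closed, and its elements have length less than $n$.

A pair $(u,s)\in U\times T_F$ is *marked* if $\#(us)\le\#(u)/2$. A node is marked if its left part and its subtree form a marked pair.

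A tree has at most $L$ pairwise incomparable marked nodes. Indeed, list such nodes from left to right. Then $u_{i+1}$ extends $u_is_i$, so $\#(u_{i+1})\le\#(u_i)/2$, and the list has at most $1+\log_2N$ elements.

In each tree of $S_1$, consider every marked node with no marked proper descendant. Call its path to the root a *branch*. There are at most $LN$ branches, each with at most $n$ nodes, and they cover all the marked nodes of $S_1$. For the current representation, put
$$G=\frac1{LN}\sum_{\text{branches }\pi}\ \sum_{v\in\pi}\underline{t_v}\;\underline{t_v}^\top,$$
where $t_v$ is the subtree at $v$. Then $\operatorname{tr}G\le n$.

### 3.2 Finding Superfluous States

Suppose that the current representation has $D>d$ states, and let $m=\lceil(D-d)/2\rceil$. Given the empirical distribution $q$ of a new block, form
$$K=\sum_{c\text{ with left part in }U}(\Phi\,\dot cq)(\Phi\,\dot cq)^\top,\qquad G^+=G+\Big(\frac1m+\frac{4L}N\Big)I.\tag{1}$$
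Let $\mu$ be the $m$-th smallest eigenvalue of the problem $K\xi=\mu G^+\xi$. Let the $m$ columns of $E$ be an orthonormal basis of the span of the first $m$ eigenvectors. Then $E^\top KE\preceq\mu E^\top G^+E$. Define
$$Y_0=\tfrac12E(I+mE^\top GE)^{-1}E^\top,\qquad Y=Y_0+\zeta I,\qquad P=I-Y.\tag{2}$$
With $G_E=G+EE^\top/m$, we have
$$0\preceq Y_0\preceq\tfrac12I,\qquad Y_0^{1/2}G_EY_0^{1/2}=\frac1{2m}EE^\top.\tag{3}$$

### 3.3 Building the New Linear Representation

The damped representation is $(PA,\tau)$. To normalize it, iterate the map
$$\mathcal F(\Gamma)=P\big(I-\underline f(I-\Gamma\otimes\Gamma)\underline f^\top\big)P+\zeta I$$
from $\Gamma=\zeta I$, and stop when $\operatorname{tr}(\mathcal F(\Gamma)-\Gamma)\le\zeta$. Put $\Theta=I-\Gamma$, $\lambda=\tau^\top\Theta\tau$, and
$$\underline a'=\Gamma^{-1/2}P\underline a,\qquad\underline f'=\Gamma^{-1/2}P\underline f(\Gamma^{1/2}\otimes\Gamma^{1/2}),\qquad\tau'=\Gamma^{1/2}\tau.\tag{4}$$

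To *restrict* a representation to the range of an orthogonal projection $Q$, replace its parameters by $Q\underline a$, $Q\underline f(Q\otimes Q)$ and $Q\tau$, written in an orthonormal basis of that range. The result is contractive and computes the same series as $(QA,\tau)$. Its value of $e$ is at most that of $(QA,\tau)$.

> **Algorithm 1.**
>
> **Data:** $S_0,S_1,S_2,d,\delta$.
>
> **Result:** a linear representation with at most $d$ states.
>
> Start from the initial representation. For each of the $J$ blocks, as long as $D>d$:
>
> 1. Compute $\mu$ and $E$. If $\mu>2\epsilon^2$, go to the next block. Otherwise the round is *accepted*.
> 2. Compute $P$, $\Gamma$ and $\lambda$, and replace the representation by (4).
> 3. If $\lambda\le B^2\beta^2$, restrict it to the span of the eigenvectors of $\Theta$ with eigenvalue at most $\eta$.
>
> Return the current representation if $D\le d$, and the representation with no state otherwise.

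**Lemma 2.** *The iteration of $\mathcal F$ stops within $D/\zeta$ steps, with $\zeta I\preceq\Gamma\preceq I$. The representation (4) is contractive, and for all $x\in\ell_2$,*
$$e(A',\tau';x)^2=e(PA,\tau;x)^2-\lambda.\tag{5}$$
*Moreover,*
$$\Theta\succeq Y_0+P\underline f(I-\Gamma\otimes\Gamma)\underline f^\top P.\tag{6}$$

*Proof.* The map $\mathcal F$ is monotone on positive semidefinite matrices. It satisfies $\mathcal F(0)\succeq\zeta I$ and $\mathcal F(I)=P^2+\zeta I\preceq I-Y_0$. The iterates therefore increase and stay below $I$, and their traces bound the number of steps. At the end,
$$\mathcal F(\Gamma)-\zeta I\preceq\Gamma\preceq\mathcal F(\Gamma).$$
The right inequality gives (6). The left one, together with contractivity of $A$, gives
$$P\Big(\sum_a\underline a\,\underline a^\top+\underline f(\Gamma\otimes\Gamma)\underline f^\top\Big)P\preceq\Gamma,$$
so $A'$ is contractive. Finally, (4) is a change of basis of $(PA,\tau)$, and $\|\tau'\|^2=\|\tau\|^2-\lambda$. This proves (5). □

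All representations met by the algorithm are thus contractive, with $\|\tau\|\le1$. As usual for spectral methods, we count operations on real numbers and treat symmetric eigendecompositions as exact. There are $O(L^6)$ rounds, each with at most $8N^2n^2$ iterations on matrices of polynomial size. The running time is therefore polynomial in the total size of the sample and in $\log(1/\delta)$, uniformly in $d$.

## 4 Consistency

Let $p$ be a distribution of rank at most $d$, and let $V$ be the span of its residuals. We assume $M\ge1$ until Theorem 1.

Write $\bar p(w)$ for the probability of beginning with $w$. Let $\nu(s)$ be the expected number of marked nodes with subtree $s$ in a tree drawn from $p$. Let $\nu_1(s)$ be the corresponding average over $S_1$. A tree is *light* if it has an open prefix outside $U$.

**Lemma 3.** *With probability at least $1-3\delta/4$, the following properties hold.*

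(a) *If $u\in U$ and $(u,s)$ is not marked, then $0<\bar p(u)\le16\bar p(us)$. The restriction of $p$ to light trees has norm at most $\epsilon$.*

(b) *For every $s$, $\nu(s)\le2\nu_1(s)+8L^2/N$.*

(c) *The distribution $p_0$ and the empirical distributions of all blocks are within $\epsilon$ of $p$ in $\ell_2$.*

*Proof.* (a) We use the relative Vapnik–Chervonenkis inequalities [12, Theorem 5.1]. If a class of sets cuts out at most $g$ subsets from any $2N$ points, then with probability at least $1-2\delta'$, each of its sets $C$ satisfies
$$|p(C)-p_0(C)|\le2\sqrt{\max\{p(C),p_0(C)\}\ln(4g/\delta')/N}.$$
Sets of trees defined by prefixes are nested or disjoint, so we may take $g=4N$. With $\delta'=\delta/8$, we obtain for every $w$
$$\big|\sqrt{N\bar p(w)}-\sqrt{\#(w)}\big|\le2\sqrt L.$$
If $\#(us)>\#(u)/2\ge16L$, this gives $N\bar p(us)\ge\#(u)/8$ and $N\bar p(u)\le2\#(u)$. It also gives $p(t)\le64L/N$ for every light tree, so the sum of $p(t)^2$ over light trees is at most $\epsilon^2$.

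(b) Condition on $S_0$. Occurrences of the same subtree are incomparable, so the counts averaged in $\nu_1(s)$ lie in $[0,L]$. Since $\sum_s\nu(s)\le n$, at most $Nn$ trees $s$ have $\nu(s)\ge8L^2/N$. For each of them, Chernoff's bound gives
$$\Pr\big(\nu_1(s)\le\nu(s)/2\big)\le e^{-N\nu(s)/(8L)}\le e^{-L}.$$
The total failure probability is at most $\delta/4$.

(c) The empirical distribution of $M$ trees is within $(1+\sqrt{\ln(1/\delta')})/\sqrt M$ of $p$ with probability at least $1-\delta'$. This is [1, Lemma 3] with the single trivial context. Apply it to $S_0$ with $\delta'=\delta/8$, and, given $S_0$, to each block with $\delta'=\delta/(8J)$. Since $L\ge9$, we have $\ln(8J/\delta)\le5L$, which suffices. □

### 4.1 Convergence of the Dimension

We first show that rounds are often accepted.

**Lemma 4.** *Fix $S_0,S_1$ satisfying (a) and (b). Given the earlier blocks, each round is accepted with probability at least $1/2$.*

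*Proof.* The current representation is independent of the new block. Fix $\xi\perp\Phi V$ and let $x=\Phi^\top\xi$. Then $x\perp V$ and $\|x\|\le\|\xi\|$. Each $\langle\dot cq,x\rangle$ is an average of $M$ independent centred variables. Hence
$$\mathbf E\,\xi^\top K\xi=\frac1M\sum_{u\in U}\sum_s\bar p(us)x(s)^2.$$

Fix $u\in U$. Summing the relations $\langle\dot cp,x\rangle=0$ over the contexts with left part $u$ gives $\sum_s\bar p(us)x(s)=0$. At most one pair $(u,s^*)$ is unmarked. If there is one, the Cauchy–Schwarz inequality gives
$$\big(\bar p(us^*)x(s^*)\big)^2\le\big(\bar p(u)-\bar p(us^*)\big)\sum_{s\ne s^*}\bar p(us)x(s)^2.$$
By (a), the sum over all $s$ is therefore at most 16 times the sum over marked pairs. Using (b), and the fact that branches cover the marked nodes of $S_1$, we get
$$\mathbf E\,\xi^\top K\xi\le\frac{16}M\sum_s\nu(s)x(s)^2\le\frac{32L}M\,\xi^\top G^+\xi=\frac{\epsilon^2}2\,\xi^\top G^+\xi.$$

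Choose $k=D-d$ vectors in $(\Phi V)^\perp$ that are orthonormal for $G^+$. The matrix of $K$ on these vectors has expected trace at most $k\epsilon^2/2$. By the min–max principle, its $m$-th smallest eigenvalue is at least $\mu$. Its trace is thus at least $(k-m+1)\mu\ge k\mu/2$. So $\mathbf E\mu\le\epsilon^2$, and Markov's inequality concludes. □

The damping $Y_0$ may be as small as $1/m$. The next lemma shows that it nevertheless has a substantial effect on many states.

**Lemma 5.** *The matrix $\Theta$ has at least $m/2$ eigenvalues larger than $\eta$.*

*Proof.* Fix $z>0$ and put $W=I+z\Theta$. Let $\phi_0,\phi_1,\dots$ be the vectors $\underline{t_v}$ along a branch, from the bottom up.

For $i\ge1$, we have $\phi_i=A_i\phi_{i-1}$, where $A_i$ is $\underline f(I\otimes\underline s)$ or $\underline f(\underline s\otimes I)$ for a sibling subtree $s$. Put $C_i=PA_i$. Then
$$\phi_i=C_i\phi_{i-1}+Y\phi_i,\qquad C_iC_i^\top\preceq P^2\preceq I-Y.$$
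The matrix $I-\Gamma\otimes\Gamma$ dominates both $\Theta\otimes I$ and $I\otimes\Theta$, and $\|\underline s\|\le1$. So (6) gives $\Theta\succeq Y_0+C_i\Theta C_i^\top$. It follows that
$$W\succeq zY_0+Y+C_iWC_i^\top.$$

Let $w_i=W^{-1}\phi_i$ and $v_i=w_i^\top\phi_i=w_i^\top Ww_i\ge0$. Then
$$\begin{aligned}2v_i&=2w_i^\top C_i\phi_{i-1}+2w_i^\top Y\phi_i\\&\le w_i^\top C_iWC_i^\top w_i+v_{i-1}+w_i^\top Yw_i+\phi_i^\top Y\phi_i\\&\le v_i-z\,w_i^\top Y_0w_i+v_{i-1}+\phi_i^\top Y\phi_i.\end{aligned}$$
For $i=0$, the inequality $W\succeq I+zY_0$ gives $2v_0\le\|w_0\|^2+1\le v_0-z\,w_0^\top Y_0w_0+1$. Summing,
$$z\sum_i\|Y_0^{1/2}W^{-1}\phi_i\|^2\le1+\sum_i\phi_i^\top Y\phi_i.$$

This also holds for a sequence consisting of a single unit vector. Sum it over the branches with weight $1/(LN)$, and over the columns of $E$ with weight $1/m$. By (3),
$$z\,\big\|Y_0^{1/2}(I+z\Theta)^{-1}G_E^{1/2}\big\|_F^2\le2+\operatorname{tr}(YG_E)\le2+\tfrac12+\zeta(n+1)\le3.$$

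Now let $\psi(x)=\sum_ic_i/(1+z_ix/\eta)$, with the coefficients of Lemma 1. Since $z_i/\eta\ge784$,
$$\big\|Y_0^{1/2}\psi(\Theta)G_E^{1/2}\big\|_F\le4\sqrt{3/784}\le\tfrac14.$$
Let $m_0$ be the number of eigenvalues of $\Theta$ above $\eta$. By Lemma 1, $\psi(\Theta)=I+R_1+R_2$ with $\|R_1\|\le\zeta$ and $\operatorname{rank}R_2\le m_0$. Also
$$\|Y_0^{1/2}R_1G_E^{1/2}\|_F\le\zeta\sqrt{n+1}\le\tfrac14.$$
So $Y_0^{1/2}G_E^{1/2}$ is within Frobenius distance $1/2$ of a matrix of rank at most $m_0$. By (3), it has $m$ singular values equal to $(2m)^{-1/2}$. The Eckart–Young theorem gives $(m-m_0)/(2m)\le1/4$. □

### 4.2 Bounds for the Estimation Error

We next bound the costs of damping and restricting. Both lemmas are deterministic.

**Lemma 6.** *Let $(A,\tau)$ be contractive, $0\preceq Y\preceq I$ and $P=I-Y$. Let $U$ be any finite prefix-closed set of open prefixes. Let $x\in\ell_2$ have rank at most $k$, and let $q$ have finite support. Suppose that $\|q-x\|\le\alpha$, and that the restriction of $x$ to light trees has norm at most $\alpha$. Let $\kappa^2$ be the sum of the $k$ largest eigenvalues of $Y^{1/2}KY^{1/2}$, with $K$ as in (1). Then*
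$$e(PA,\tau;x)\le e(A,\tau;x)+2\kappa+4\alpha.$$

*Proof.* Let $\hat\Phi$ be the map associated with $PA$. A series $y\in\ell_2$ defines two families of vectors of $\mathcal E_u$:
$$y_u=\Phi^{\otimes h(u)}(y/u),\qquad\hat y_u=\hat\Phi^{\otimes h(u)}(y/u).$$
For a family $\xi$ and an open prefix $u$, put $\xi_u^+=\sum_\sigma\underline\sigma\,\xi_{u\sigma}$. Then $y_u=y_u^+$ and $\hat y_u=P\hat y_u^+$. On trees, $y_t=\hat y_t=y(t)$.

For a prefix $v$, define
$$[\xi,\xi']_v=\langle\xi_v,\xi'_v\rangle+\sum_{u\ge v}\Big(\sum_\sigma\langle\xi_{u\sigma},\xi'_{u\sigma}\rangle-\langle\xi_u^+,\xi_u'^+\rangle\Big),$$
where $u\ge v$ ranges over the open prefixes that begin with $v$. By contractivity, each summand is a positive semidefinite form. Telescoping gives
$$\begin{aligned}[y,y']_v&=\langle y/v,y'/v\rangle,\\ [q,\hat x]_v&=\langle q/v,x/v\rangle-\sum_{u\ge v}\langle q_u,Y\hat x_u^+\rangle,\\ [\hat x,\hat x]_v&=\|x/v\|^2-\sum_{u\ge v}\langle\hat x_u^+,(I-P^2)\hat x_u^+\rangle.\end{aligned}\tag{7}$$
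The boundary terms vanish because the sum of $\|y/u\|^2$ over the open prefixes of length $j$ tends to 0 with $j$. We omit the subscript when $v=\varnothing$.

Let $w=x-\hat x$, and define $\gamma\ge0$ by
$$\gamma^2=2[x,w]=[w,w]+\big(\|x\|^2-[\hat x,\hat x]\big).$$
Since $I-P^2\succeq Y$, both $[w,w]$ and $\sum_u\langle\hat x_u^+,Y\hat x_u^+\rangle$ are at most $\gamma^2$. By (7),
$$\frac{\gamma^2}2=[x-q,w]+[q,w]\le\alpha\gamma+\sum_u\langle q_u,Y\hat x_u^+\rangle.\tag{8}$$

Consider first the terms with $u\in U$. View each tensor as a matrix with $D$ rows, indexed by its first factor. Concatenate the $q_u$ into a matrix $H$, and the $\hat x_u^+$ into a matrix $H'$. Since $\Phi$ is a contraction on the other factors, $HH^\top\preceq K$. Moreover,
$$\hat x_u^+=\big(\Psi\otimes\hat\Phi^{\otimes(h(u)-1)}\big)(x/u),\qquad\text{where }\Psi y=\hat y_\varnothing^+.$$
All columns of $H'$ therefore lie in the image under $\Psi$ of the residual space of $x$. So $Y^{1/2}H'$ has rank at most $k$ and Frobenius norm at most $\gamma$. Projecting $Y^{1/2}H$ on its column space shows that these terms contribute at most $\kappa\gamma$.

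Every other open prefix extends a unique minimal open prefix $v\notin U$. By (7), the terms with $u\ge v$ add up to
$$\langle q/v,x/v\rangle-[q,\hat x]_v\le2\|q/v\|\,\|x/v\|.$$
These prefixes $v$ partition the light trees. By Cauchy–Schwarz, their total contribution is at most $2(2\alpha)\alpha$.

Thus (8) gives $\gamma^2\le2(\kappa+\alpha)\gamma+8\alpha^2$, and so $\gamma\le2\kappa+4\alpha$.

Finally, regard $\tau$ as the family equal to $\tau$ at $\varnothing$ and to 0 elsewhere. Then $[\tau,\xi]=\langle\tau,\xi_\varnothing\rangle$. With $e=e(A,\tau;x)$, we have $[\tau-x,\tau-x]=e^2$. Hence
$$e(PA,\tau;x)^2=e^2+2[\tau,w]=e^2+2[\tau-x,w]+\gamma^2\le(e+\gamma)^2.\qquad\square$$

**Lemma 7.** *Let $(A,\tau)$ be contractive, with $\|\tau\|\le1$. Let $R\succeq0$ satisfy*
$$R\succeq\underline f(R\otimes I+I\otimes R)\underline f^\top.\tag{9}$$
*Let $Q$ be an orthogonal projection commuting with $R$, such that $R\succeq\eta I$ on $\ker Q$. Then*
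$$e(QA,\tau;p_0)\le e(A,\tau;p_0)+448L^2\sqrt{\tau^\top R\tau}+\zeta\sqrt{2n}.$$

*Proof.* Let $g_i(x)=x/(x+z_i\eta)$, with the coefficients of Lemma 1, and set
$$a=1+\sum_{c_i<0}|c_i|g_i,\qquad b=\sum_{c_i>0}c_ig_i.$$
On $[0,\infty)$, we have $a\ge1$ and $0\le b(x)\le16L^2x/\eta$. For $x\ge\eta$, Lemma 1 applied at $\eta/x$ gives $|a(x)-b(x)|\le\zeta$, and hence $a(x)+b(x)\ge3/2$.

Let $R_u$ be the operator on $\mathcal E_u$ obtained by summing the actions of $R$ on all tensor factors. It is zero when $u$ is a tree. For open $u$, (9) and contractivity give $\sum_\sigma\underline\sigma R_{u\sigma}\underline\sigma^\top\preceq R_u$. We claim that
$$\sum_\sigma\underline\sigma\,g_i(R_{u\sigma})\,\underline\sigma^\top\preceq g_i(R_u).\tag{10}$$
Indeed,
$$\langle y,g_i(R_u)y\rangle=\min_w\Big(\|y-w\|^2+\frac{\langle w,R_uw\rangle}{z_i\eta}\Big).$$
If $w$ attains this minimum, use $\underline\sigma^\top w$ in the corresponding minimum for $\underline\sigma^\top y$, and sum over $\sigma$.

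For $y,\hat y\in\mathcal E_u$, define
$$\Omega_u(y,\hat y)=\langle y-\hat y,a(R_u)(y-\hat y)\rangle+\langle y+\hat y,b(R_u)(y+\hat y)\rangle\ \ge\ \|y-\hat y\|^2.$$
Let $Z=I-Q$. For open $u$, this projection commutes with $R_u$, and $R_u\succeq\eta I$ on its range. Therefore
$$\begin{aligned}\Omega_u(y,\hat y)-\Omega_u(y,Q\hat y)&=\langle Z\hat y,(a+b)(R_u)Z\hat y\rangle-2\langle Zy,(a-b)(R_u)Z\hat y\rangle\\&\ge\|Z\hat y\|^2-2\zeta^2\|y\|^2.\end{aligned}\tag{11}$$
With $\Lambda=(I-\sum_\sigma\underline\sigma\,\underline\sigma^\top)^{1/2}$, inequality (10) gives
$$\Omega_u(y,Q\hat y)\ge\|\Lambda(y-Q\hat y)\|^2+\sum_\sigma\Omega_{u\sigma}(\underline\sigma^\top y,\underline\sigma^\top Q\hat y).\tag{12}$$

Now run the two representations from the root:
$$y_\varnothing=\hat y_\varnothing=\tau,\qquad y_{u\sigma}=\underline\sigma^\top y_u,\qquad\hat y_{u\sigma}=\underline\sigma^\top Q\hat y_u.$$
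For a tree $t$, the numbers $y_t$ and $\hat y_t$ are the values computed by $(A,\tau)$ and $(QA,\tau)$.

Let $u$ range over the open prefixes of length less than $n$. Let $v$ range over the trees of length at most $n$ and the open prefixes of length $n$. Form the vectors
$$\mathbf y=\big((y_v)_v,\ (\Lambda y_u)_u,\ (0)_u\big),\qquad\hat{\mathbf y}=\big((\hat y_v)_v,\ (\Lambda Q\hat y_u)_u,\ (Z\hat y_u)_u\big).$$
Both have norm $\|\tau\|$. Place $p_0$ on the coordinates indexed by trees, which is possible because its support has lengths at most $n$. By Definition 2,
$$e(A,\tau;p_0)=\|\mathbf y-p_0\|,\qquad e(QA,\tau;p_0)=\|\hat{\mathbf y}-p_0\|.$$

Sum (11) and (12) over $u$. For each length, the sum of the $\|y_u\|^2$ is at most 1. We obtain
$$\|\mathbf y-\hat{\mathbf y}\|^2\le\Omega_\varnothing(\tau,\tau)+2\zeta^2n\le\frac{64L^2}\eta\,\tau^\top R\tau+2\zeta^2n.$$
The triangle inequality concludes. □

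**Lemma 8.** *Assume (a) and (c). Let $e$, $e'$ and $e''$ be the values of $e(\cdot\,;p)$ before an accepted round, after step 2, and after the restriction of step 3 if it is performed. Then*
$$e'^2\le(e+\beta)^2-\lambda,\qquad e''\le e'+448L^2\sqrt\lambda+\beta.$$

*Proof.* By (3) and the choice of $E$,
$$Y_0^{1/2}KY_0^{1/2}\preceq2\epsilon^2\Big(\frac1{2m}EE^\top+\frac{2L}NI\Big).$$
Also $\operatorname{tr}K\le\sum_{u\in U}\|q/u\|^2\le n$. The matrix $Y^{1/2}KY^{1/2}$ has the same eigenvalues as $K^{1/2}Y_0K^{1/2}+\zeta K$. The sum of its $d$ largest eigenvalues is therefore at most
$$\epsilon^2(1+4dL/N)+\zeta n\le4\epsilon^2(1+dL/N).$$
Lemma 6, with $x=p$ and $\alpha=\epsilon$, gives $e(PA,\tau;p)\le e+\beta$. Together with (5), this proves the first inequality.

Let $R=\Gamma^{-1}-I$. Conjugating (6) by $\Gamma^{-1/2}$ gives
$$R\succeq\underline f'(\Gamma^{-1}\otimes\Gamma^{-1}-I)\underline f'^\top\succeq\underline f'(R\otimes I+I\otimes R)\underline f'^\top.$$
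Moreover, $R$ is a function of $\Theta$, $R\succeq\Theta$, and $\tau'^\top R\tau'=\lambda$. So Lemma 7 applies to $(A',\tau')$ and the projection of step 3. Passing from $p$ to $p_0$ and back costs at most $2\epsilon$, and $2\epsilon+\zeta\sqrt{2n}\le\beta$. □

We can now prove the main result. Put
$$\rho_d=10^{13}L^{10}\Big(\frac1{\sqrt N}+\frac{\sqrt d}N\Big),\qquad L=\Big\lceil\log_2\frac{256Nn}\delta\Big\rceil.$$

**Theorem 1.** *Let $p$ be any distribution on $T_F$ of rank at most $d$, and let $\delta\in(0,1)$. From $3N$ independent trees, Algorithm 1 computes in polynomial time a representation $(A,\tau)$ with at most $d$ states. With probability at least $1-\delta$, its series $r_S$ satisfies*
$$\sup_{t\in T_F}|r_S(t)-p(t)|\le\Big(\sum_{t\in T_F}\big(r_S(t)-p(t)\big)^2\Big)^{1/2}\le e(A,\tau;p)\le\rho_d.$$

*Proof.* If $M=0$, then $\rho_d\ge2$ and the claim is trivial. Suppose that $M\ge1$ and that the properties of Lemma 3 hold.

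By Lemma 5, each restriction removes at least a quarter of the excess $D-d$. The initial excess is at most $Nn<2^L$. So there are at most $3L$ restrictions.

Initially $e\le\epsilon\le\beta$. By Lemma 8, a round with a restriction increases $e$ by at most $(448L^2B+2)\beta$. In an accepted round without restriction, $\lambda>B^2\beta^2$. Provided that $e+\beta\le B^2\beta/4$, such a round gives
$$e'\le e+\beta-\frac{B^2\beta^2}{2(e+\beta)}\le e-\beta.$$
By induction, this proviso always holds, because
$$2\beta+3L(448L^2B+2)\beta\le B^2\beta/4.$$
Since $e$ stays nonnegative, there are at most $B^2/4$ accepted rounds without restriction. The total number of accepted rounds is thus at most $B^2/4+3L\le J/4$.

If the algorithm ends with $D>d$, it has therefore run $J$ rounds and accepted at most $J/4$ of them. Given $S_0,S_1$ satisfying (a) and (b), Lemma 4 and Azuma's inequality bound the probability of running $J$ rounds with so few acceptances by $e^{-J/8}\le\delta/4$.

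So, with probability at least $1-\delta$, the algorithm reaches $D\le d$ with $e\le B^2\beta/4$. Since $M\ge N/(4B^2)$,
$$\frac{B^2\beta}4\le32B^3\sqrt{\frac LN\Big(1+\frac{dL}N\Big)}\le\rho_d.\qquad\square$$

**Corollary 1.** *The same guarantee holds, with $3\rho_d$ in place of $\rho_d$, when $d$ is not given to the algorithm.*

*Proof.* Run Algorithm 1 on the same sample with $d'=0,1,\dots$. Stop at the first output with $e(\cdot\,;p_0)\le2\rho_{d'}$. This happens for some $d'\le Nn$. On the event of Theorem 1, we also have $\|p_0-p\|\le\rho_0$, so the run with $d'=d$ passes the test. Hence the selected $d'$ is at most $d$, and its error is at most $2\rho_{d'}+\rho_0$. □

### 4.3 Strongly Consistent Case

Suppose that the mean length $\bar n=\sum_t|t|p(t)$ is finite. By Markov's inequality, $n\le N\bar n/\delta$ with probability at least $1-\delta$. In that case $L=O(\log(2N\bar n/\delta))$. For a fixed target, the logarithms in $N$ can also be avoided, by comparing the output with a truncation of the kind studied in [5, 6].

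**Theorem 2.** *Let $\Delta^2=\sum_t|t|(p_0(t)-p(t))^2$, so that $\mathbf E\Delta^2\le\bar n/N$. Given $d$, one can compute in polynomial time a representation with at most $d$ states whose $\ell_2$ error is always at most $3\Delta$, and is at most $3\rho_d$ with probability at least $1-\delta$.*

*Proof.* Let $X$ and $X_0$ be the observation matrices of $p$ and $p_0$. Then $\Delta=\|X_0-X\|_F$. In the initial representation, let $Q$ project on the $d$ leading eigenvectors of $X_0^\top X_0$.

Apply Lemma 6 with $x=q=p_0$, $\alpha=0$, $Y=I-Q$, and $U$ the set of all open prefixes occurring in $S_0$. Then $K=X_0^\top X_0$, and the Eckart–Young theorem gives
$$e(QA,\tau;p_0)\le2\sqrt{\operatorname{tr}\big((I-Q)K\big)}\le2\Delta.$$
Restrict this representation to the range of $Q$, and compare it with the output of Algorithm 1. Return the one with the smaller value of $e(\cdot\,;p_0)$. Both bounds follow because $e$ is 1-Lipschitz in its last argument and $\|p_0-p\|\le\Delta$. □

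## 5 Illustration

The term $N^{-1/2}$ cannot be improved. A distribution supported by two constants has rank 1, and estimating it amounts to estimating the bias of a coin.

We now show that keeping the $d$ leading singular vectors of the empirical observation matrix does not achieve Theorem 1. Let $k=\lfloor N^{1/3}\rfloor$ and $\alpha=1/(10\sqrt N)$, and let all the constants below be distinct. Give probability $\alpha$ to each of the $k$ trees $f(a_i,b_i)$. Share the remaining mass equally among the four trees
$$f\big(x,f(w_1,\dots f(w_k,y)\dots)\big),\qquad x\in\{x_1,x_2\},\quad y\in\{y_1,y_2\}.$$
The observation matrix is block diagonal. It has:

- one block for the root;
- $k$ blocks for the leaves $w_i$;
- $2k$ blocks of size $1\times1$ for the leaves $a_i,b_i$;
- $k+2$ copies, up to transposition, of the $2\times2$ table of $(x,y)$.

Every block has rank 1, so $d=4k+3$.

Draw $N$ trees. By the central limit theorem applied to the determinant, $\sqrt N$ times the second singular value of the empirical table converges in law to $|Z|/2$, with $Z$ standard normal. The $1\times1$ blocks are all $(1+o(1))\alpha$ with probability tending to 1. So, with limiting probability $\Pr(|Z|>0.2)>0.8$, the $k+2$ spurious singular values all exceed those of the leaves $a_i,b_i$.

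Take the singular vectors within the blocks. Truncation at rank $d$ then discards $k+2$ of these leaves, and gives value 0 to at least $k/2+1$ trees of probability $\alpha$. Its $\ell_2$ error is at least $\sqrt{d/N}/30$, which is of order $N^{-1/3}$. On the same targets, Theorem 1 gives $O(N^{-1/2}\log^{10}N)$ for fixed $\delta$.

## 6 Conclusion and Discussion

We have shown that every rational tree distribution can be estimated in polynomial time, with no more states than its rank, at the rate $\tilde O(1/\sqrt N+\sqrt d/N)$. Compared with [1], the factor $kd^{2k}$, the dependence on singular values and the assumption on spanning contexts all disappear. The bound also holds for all trees at once, in a stronger norm.

The result has limits. The constant and the power of the logarithm are far too large for practical use, and we have not tried to optimize them. For one fixed tree and a fixed target of infinite mean length, the bound of [1] has no logarithm in $N$, whereas ours does. As in [1], the output may take negative values, and we make no claim in total variation. It remains open whether the term $\sqrt d/N$, which matters only when the rank exceeds the number of examples, can be removed in polynomial time.
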